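\documentclass[fleqn,10pt]{article}
\usepackage[a4paper,left=3cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,float,algorithm}
\setlist[description]{leftmargin=*}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\yy}{\bm{y}}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tree}{\mathrm{tree}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\arcosh}{arcosh}

\begin{document}

\title{Constant-Factor Least-Squares Embeddings into Hyperbolic Space and Trees}
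\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We present \texttt{frac-link} (fractional linkage), a polynomial-time method for fitting arbitrary dissimilarity data by a tree and by points in hyperbolic space. At curvature $-\kappa$ it returns points in the hyperbolic plane with root-mean-square error at most $C\,(\OPT+\kappa^{-1/2})$, where $C$ is universal and $\OPT$ is the least error attainable in any dimension. For trees, the limit of infinite curvature, the additive term disappears. This gives a constant-factor approximation for the least-squares tree fitting problem of Cavalli-Sforza and Edwards and answers a question of Ailon and Charikar, whose factor for $n$ objects is $\cO(\sqrt{\log n\log\log n})$. For the $\ell_p$ error our factor is $\cO(p)$. The method fixes the distances to one landmark, solves a linear program, and applies average linkage to its fractional solution. We also show that a factor arbitrarily close to one is NP-hard to achieve in every dimension $d\ge 2$, even if the additive term is allowed.
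\end{abstract}

\section{Introduction}
Hyperbolic space is a standard target for learning representations of networks and hierarchical data \cite{nickel,sala}. The quality of such a representation is commonly measured by its \emph{stress}, the least-squares error between given and embedded distances. Existing methods minimize stress by local search \cite{chowdhary}, optimize a different objective by spectral methods \cite{sala,hydra}, or fit a tree and then embed it \cite{sonthalia}. We are not aware of a guarantee that compares the stress of any of these methods, on arbitrary input, with the smallest possible stress. There is a reason why such a guarantee is difficult to obtain. As the curvature tends to $-\infty$, the problem turns into least-squares fitting of a tree metric, which was posed in 1967 \cite{cavalli}. For $n$ objects and the $\ell_p$ error, Ailon and Charikar \cite{ailon} approximated the best tree within a factor $\cO((\log n\log\log n)^{1/p})$ and asked whether a constant is possible. Constant factors are known for $p=\infty$ \cite{agarwala} and $p=1$ \cite{cdkpt}. For the exponents in between, including least squares, their bound is to our knowledge still the best one; see the accounts in \cite{yim,anderson}. Here we give a constant factor for every fixed $p$. Our algorithm, \texttt{frac-link}, achieves this for trees and for ultrametrics. Up to an additive error proportional to the curvature radius, it does the same for hyperbolic space of any curvature and any dimension. Neither the factor nor the additive error depends on $n$ or on the diameter of the data. Finally, we show in Section~\ref{sec:hard} that, unless $\mathrm{P}=\mathrm{NP}$, the constant factor for least squares cannot be replaced by an approximation scheme.

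\section{Background}

\subsection{Hyperbolic space and trees}
We use the hyperboloid model. The Lorentz product on $\RR^{d+1}$ is $\yy\circ\yy'=y_0y_0'-y_1y_1'-\dotsb-y_dy_d'$. Hyperbolic $d$-space of curvature $-\kappa<0$ is the set $\cH_d=\{\yy:\yy\circ\yy=1,\ y_0>0\}$ with the distance
\[
\dist^\kappa(\yy,\yy')=\kappa^{-1/2}\arcosh(\yy\circ\yy').
\]
We call $\kappa^{-1/2}$ the \emph{curvature radius}. The plane $\cH_2$ is contained isometrically in $\cH_d$ for each $d\ge2$.

Let $V$ be a set of $n$ objects. A \emph{tree metric} on $V$ is obtained by mapping $V$ to the nodes of a tree with nonnegative edge lengths and taking path lengths. The tree may have further nodes, and objects may coincide. An \emph{ultrametric} is a symmetric array $U$, indexed by pairs of distinct objects, such that $U_{uw}\le\max(U_{uv},U_{vw})$ for distinct $u,v,w$. It will be convenient to allow negative entries in an ultrametric.

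\subsection{Fitting of dissimilarities}
The input is a symmetric nonnegative matrix $D=[D_{uv}]_{u,v\in V}$ with zero diagonal. It need not satisfy the triangle inequality. For $1\le p<\infty$, errors are measured by
\[
\norm{E}_p=\Big(\frac1{n^2}\sum_{u\ne v}|E_{uv}|^p\Big)^{1/p}.
\]
For a configuration $Y=(\yy_u)_{u\in V}$ with distance matrix $\dist^\kappa(Y)$, the quantity $\norm{D-\dist^\kappa(Y)}_2$ is the stress, normalized as a root-mean-square error. We set
\[
\OPT_p^{d,\kappa}=\inf_{Y\in\cH_d^V}\norm{D-\dist^\kappa(Y)}_p,\qquad
\OPT_p^{\infty,\kappa}=\inf_d\OPT_p^{d,\kappa},\qquad
\OPT_p^{\tree}=\inf_{T}\norm{D-T}_p,
\]
where $T$ ranges over tree metrics.

\subsection{Euclidean vs.\ tree-like targets}
In Euclidean space of unrestricted dimension, stress minimization is a convex problem \cite{bartal}. In fixed dimension, Anderson, Bakshi and Hopkins \cite{anderson} give an approximation scheme whose additive error is proportional to $\norm{D}_2$.

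Tree fitting is NP-hard for $p=1,2$ \cite{day}. Agarwala et al.\ \cite{agarwala} reduced it to ultrametric fitting by fixing the distances to a single object, which we call the \emph{landmark}; see \cite{cdkpt} for general $p$. The bound of \cite{ailon} comes from a linear program for ultrametric fitting. Cohen-Addad, Das, Kipouridis, Parotsidis and Thorup \cite{cdkpt} rounded this program with constant loss for $p=1$, and An, Kao, Lee and Lee \cite{an} improved the constant. Constant factors are also known for the number of altered entries \cite{cflm,charikargao,kipouridis}. The case $p=1$ is special because the error is a sum, over the levels of the hierarchy, of \emph{unweighted} correlation clustering costs. For $p>1$, the price of a mistake at a given level differs from pair to pair.

The two kinds of negatively curved targets are closely related. Any $n$ points of hyperbolic space are within additive error $\cO(\kappa^{-1/2}\log n)$ of a tree \cite{gromov}, and trees embed almost isometrically into $\cH_2$ as $\kappa\to\infty$ \cite{sarkar}. Results on average distortion \cite{abraham} indicate that the logarithm should disappear when errors are averaged, as it does below.

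\subsection{Average linkage on a fractional solution}
We keep the landmark reduction of \cite{agarwala} and, up to the choice of levels, the linear program of \cite{ailon}. The new ingredients are the rounding and its analysis:
\begin{itemize}
\item We run average linkage \cite{sokal} on the fractional solution. Two clusters are merged as soon as their average fractional distance falls to a fixed threshold.
\item We analyze one merge at a time, rather than one level at a time. The error on the pairs joined by a merge is bounded by the fractional cost of these same pairs.
\end{itemize}
The analysis borrows three devices from harmonic analysis: the stopping argument of John and Nirenberg \cite{john}, maximal functions defined by quantiles \cite{stromberg}, and the good-$\lambda$ method of Burkholder and Gundy \cite{burkholder}. We prove what we need of them. The final placement in the plane is a random projection, in the manner of \cite{benjamini}, of the tree embedding of Burger, Iozzi and Monod \cite{burger}.

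\section{The fractional linkage algorithm}

\subsection{Formulation of the relaxed problem}
For a landmark $o\in V$, put
\begin{equation}\label{eq:farris}
r_u=D_{ou},\qquad \Delta^o_{uv}=D_{uv}-r_u-r_v\quad(u\ne v).
\end{equation}
If $D$ is a tree metric and the tree is rooted at $o$, then $-\Delta^o_{uv}/2$ is the depth at which the paths to $u$ and $v$ separate. Hence $\Delta^o$ is an ultrametric. To cover hyperbolic data as well, we relax this notion.

A \emph{fractional ultrametric} $H$ assigns a real random variable $H_{uv}=H_{vu}$ to each pair of distinct objects, in such a way that for every $t\in\RR$ the function
\[
x_t(u,v)=\PP(H_{uv}>t),\qquad x_t(u,u)=0,
\]
satisfies the triangle inequality. Only the individual laws of the $H_{uv}$ matter. Every ultrametric is a fractional ultrametric with constant variables. The cost of $H$ for a symmetric array $\Delta$ is
\[
\cost_p(H,\Delta)=\Big(\frac1{n^2}\sum_{u\ne v}\EE|H_{uv}-\Delta_{uv}|^p\Big)^{1/p}.
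\]

\begin{lem}\label{lem:landmark}
Let $M$ be either a tree metric, in which case we put $a=0$, or the distance matrix of points in some $\cH_d$ with curvature $-\kappa$, in which case we put $a=4p\kappa^{-1/2}$. Define
\[
E^o_{uv}=|D_{uv}-M_{uv}|+|D_{ou}-M_{ou}|+|D_{ov}-M_{ov}|.
\]
Then there are a landmark $o$ and a fractional ultrametric $H$ such that
\[
\norm{E^o}_p\le3\norm{D-M}_p\qquad\text{and}\qquad\cost_p(H,\Delta^o)\le\norm{E^o}_p+a.
\]
\end{lem}

\begin{proof}
Let $o,u,v$ be independent and uniform in $V$. Each of the three terms of $E^o_{uv}$ has $L^p$ norm $\norm{D-M}_p$. By Minkowski's inequality, some $o$ satisfies the first claim. Fix it and write $W_{uv}=M_{uv}-M_{ou}-M_{ov}$. Since $|\Delta^o_{uv}-W_{uv}|\le E^o_{uv}$, it suffices to find $H$ with $\cost_p(H,W)\le a$. For a tree metric, take $H=W$.

In the hyperbolic case, rescale so that $\kappa=1$ and move the point of $o$ to $(1,0,\dotsc,0)$. Then $\yy_u=(\cosh s_u,\ \xi_u\sinh s_u)$, where $s_u=M_{ou}$ and $\xi_u$ is a unit vector. Put $k_u=e^{-s_u}$ and $\omega_{uv}=|\xi_u-\xi_v|/2\le1$. Expanding $\cosh M_{uv}=\yy_u\circ\yy_v$ gives
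\begin{equation}\label{eq:lorentz}
2k_uk_v\cosh M_{uv}=k_u^2+k_v^2+(1-k_u^2)(1-k_v^2)\,\omega_{uv}^2 .
\end{equation}
Define a metric by $\rho_{uv}=\max(k_u,k_v,\omega_{uv})$ for $u\ne v$. The right side of \eqref{eq:lorentz} is at most $3\rho_{uv}^2$. It is at least $k_u^2$ and $k_v^2$, and also at least $(k_u^2+k_v^2)\omega_{uv}^2+(1-k_u^2-k_v^2)\omega_{uv}^2=\omega_{uv}^2$. So it is at least $\rho_{uv}^2$. The left side lies between $e^{W_{uv}}$ and $2e^{W_{uv}}$. Therefore
\[
|W_{uv}-2\log\rho_{uv}|\le\log3 .
\]
Let $H_{uv}=2\log\rho_{uv}+2X$, with $X$ standard exponential. Then $x_t=\min(1,e^{-t/2}\rho)$, which satisfies the triangle inequality. As $\EE X^p=\Gamma(p+1)\le p^p$, we obtain $\cost_p(H,W)\le\log3+2p\le4p$.
\end{proof}

\subsection{Solving and rounding the relaxed problem}
Let $\tau_1<\dotsb<\tau_m$ be the distinct entries of $\Delta$, which we call \emph{levels}. The cheapest fractional ultrametric with values in the levels is found by a linear program in the variables $\pi_{uv,j}=\PP(H_{uv}=\tau_j)\ge0$, one for each unordered pair and level:
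\begin{equation}\label{eq:LP}
\begin{aligned}
\text{minimize}\quad&\sum_{\{u,v\}}\sum_j\pi_{uv,j}\,|\tau_j-\Delta_{uv}|^p\\
\text{subject to}\quad&\sum_j\pi_{uv,j}=1,\qquad
\sum_{j>i}\pi_{uw,j}\le\sum_{j>i}(\pi_{uv,j}+\pi_{vw,j}),
\end{aligned}
\end{equation}
for all $i$ and all distinct $u,v,w$.

\begin{lem}\label{lem:LP}
An optimal solution $\hat H$ of \eqref{eq:LP} satisfies $\cost_p(\hat H,\Delta)\le2\cost_p(H,\Delta)$ for every fractional ultrametric $H$.
\end{lem}

\begin{proof}
Let $\varphi$ round a real number to the nearest level, with ties rounded down. Since $\Delta_{uv}$ is a level, $|\varphi(H_{uv})-\Delta_{uv}|\le2|H_{uv}-\Delta_{uv}|$. For $i<m$ we have $\PP(\varphi(H_{uv})>\tau_i)=x_t(u,v)$ with $t=(\tau_i+\tau_{i+1})/2$, so $\varphi(H)$ is feasible.
\end{proof}

From now on $\eps=1/240$. Given a fractional ultrametric and a nonempty set $R$ of pairs of distinct objects, write
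\begin{equation}\label{eq:theta}
x_t(R)=\frac1{|R|}\sum_{e\in R}x_t(e),\qquad\theta(R)=\min\{t:x_t(R)\le\eps\}.
\end{equation}
The minimum exists, because $t\mapsto x_t(R)$ is right-continuous and decreases from $1$ to $0$. The complete method is given in Algorithm~\ref{algo}.

\begin{algorithm}[H]
\caption{\texttt{frac-link}$\,(D,p,\kappa)$}\label{algo}
\begin{description}
\item[Input] A dissimilarity matrix $D$, an exponent $p\ge1$ and a parameter $\kappa>0$. Steps 1--3 are run once for each landmark $o\in V$.
\item[Step 1] Form $r$ and $\Delta^o$ as in \eqref{eq:farris}, and solve \eqref{eq:LP} for $\Delta=\Delta^o$.
\item[Step 2] Start from the partition of $V$ into singletons. While there is more than one cluster, choose distinct clusters $A,B$ that minimize $\theta(A\times B)$. Set $U_{uv}=U_{vu}=\theta(A\times B)$ for all $u\in A$, $v\in B$, and replace $A,B$ by $A\cup B$.
\item[Step 3] For $u\ne v$, set
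\[
g_{uv}=\max\big(0,\min(-U_{uv}/2,\ r_u,\ r_v)\big),\qquad T^o_{uv}=r_u+r_v-2g_{uv}.
\]
Realize $T^o$ by a rooted tree: take a segment $[0,r_u]$ for each $u$, and glue the segments of $u$ and $v$ along $[0,g_{uv}]$.
\item[Step 4] Keep the landmark whose tree $T=T^o$ minimizes $\norm{D-T^o}_p$. To each edge, running from depth $s$ to depth $s'>s$, attach an independent centered Gaussian of variance $e^{-2\sqrt\kappa s}-e^{-2\sqrt\kappa s'}$. Let $z_u$ be the sum along the path from the root to $u$, let $h_u=e^{-\sqrt\kappa r_u}$, and set
\[
\hat\yy_u=\frac1{2h_u}\big(z_u^2+h_u^2+1,\ \ z_u^2+h_u^2-1,\ \ 2z_u\big).
\]
Redraw the Gaussians until $\Vert T-\dist^\kappa(\hat Y)\Vert_p\le10p\kappa^{-1/2}$.
\item[Return] The tree metric $T$ and the configuration $\hat Y=(\hat\yy_u)_{u\in V}$ in $\cH_2$.
\end{description}
\end{algorithm}

\subsection{Theoretical properties}
The following two theorems are our main results.

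\begin{thm}[Constant-Factor Approximation]\label{thm:main}
There is a universal constant $C$ such that, for all $D$, $p\ge1$ and $\kappa>0$, the output of \texttt{frac-link} satisfies
\begin{align}
\norm{D-T}_p&\le Cp\,\OPT_p^{\tree},\label{eq:main_tree}\\
\norm{D-T}_p&\le Cp\,\OPT_p^{\infty,\kappa}+Cp^2\kappa^{-1/2},\label{eq:main_mixed}\\
\Vert D-\dist^\kappa(\hat Y)\Vert_p&\le Cp\,\OPT_p^{\infty,\kappa}+Cp^2\kappa^{-1/2}.\label{eq:main_hyp}
\end{align}
For fixed $p$, the tree $T$ is computed in deterministic polynomial time. The expected number of draws in Step~4 is at most two.
\end{thm}

Since $\cH_2\subset\cH_d$ and $\OPT_p^{\infty,\kappa}\le\OPT_p^{d,\kappa}$, inequality \eqref{eq:main_hyp} is a guarantee for every target dimension $d\ge2$.

\begin{thm}[Rounding by Average Linkage]\label{thm:round}
There is a universal constant $C_0$ with the following property. Applied to any fractional ultrametric $H$, Step~2 produces an ultrametric $U$ such that
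\[
\norm{U-\Delta}_p\le C_0\,p\,\cost_p(H,\Delta)
\]
for every symmetric array $\Delta$ and every $p\ge1$.
\end{thm}

We prove the rounding theorem first.

\begin{proof}[Proof of Thm.~\ref{thm:round}]
Call $\theta(A\times B)$ the \emph{height} of the merge of $A$ and $B$. Immediately before a merge of height $h$, all pairs of current clusters have $\theta\ge h$. The same holds immediately afterwards, since $x_t((A\cup B)\times S)$ is a convex combination of $x_t(A\times S)$ and $x_t(B\times S)$. Thus the heights are nondecreasing, and $U$ is an ultrametric.

Fix one merge and let $R_0=A\times B$ be the set of pairs that it joins. Every unordered pair is joined by exactly one merge, so it suffices to prove
\begin{equation}\label{eq:local}
\sum_{e\in R_0}|\theta(R_0)-\Delta_e|^p\le(C_0p)^p\sum_{e\in R_0}\EE|H_e-\Delta_e|^p .
\end{equation}

\smallskip\noindent\emph{Part 1: A tree of rectangles.}
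We subdivide $R_0$ by undoing merges. Let $R=A'\times B'$ have more than one element. Take the side that the algorithm created last, say $A'$, and suppose that it arose by merging $A_1$ and $A_2$. The \emph{children} of $R$ are $A_1\times B'$ and $A_2\times B'$, and $b(R)$ is the height of this merge. A single pair is a leaf and has $b=-\infty$. A \emph{rectangle} will mean a node of the resulting tree with root $R_0$. Two rectangles are nested or disjoint.

The two sides of any rectangle are current clusters at some common moment. This is clear for $R_0$. If it holds for $R$, then both sides are current immediately after the merge that defines $b(R)$. Hence the sides of each child are current immediately before that merge, which completes the induction. By the first paragraph, every child $R'$ of $R$ therefore satisfies
\begin{equation}\label{eq:birth}
b(R')\le b(R)\le\min\big(\theta(R),\theta(R')\big).
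\end{equation}
We also claim that, for $t\ge b(R)$,
\begin{align}
&|x_t(R')-x_t(R)|\le\eps\quad\text{for each child $R'$ of $R$},\label{eq:jump}\\
&\frac1{|R|}\sum_{e\in R}\big(x_t(e)-x_t(R)\big)_+\le\eps.\label{eq:osc}
\end{align}
Averaging the triangle inequality gives $|x_t(A_1\times B')-x_t(A_2\times B')|\le x_t(A_1\times A_2)\le\eps$. Since $x_t(R)$ lies between the values of the two children, \eqref{eq:jump} follows.

For \eqref{eq:osc}, group the pairs of distinct objects within one side of $R$ by the merge that joined them. These merges have height at most $t$, so $x_t$ has average at most $\eps$ on each group. For independent uniform $(u,v),(u',v')\in R$ we get
\[
\EE|x_t(u,v)-x_t(R)|\le\EE|x_t(u,v)-x_t(u',v')|\le\EE x_t(u,u')+\EE x_t(v,v')\le2\eps .
\]
The positive part of a centered variable carries half of its absolute mean, which gives \eqref{eq:osc}.

\smallskip\noindent\emph{Part 2: Light rectangles contract quickly.}
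Put $\eta=\eps/6=40\eps^2$. For a pair $e$, let $q_e(\alpha)=\min\{t:x_t(e)\le\alpha\}$, and define the \emph{width} of $e$ as
\[
w_e=q_e(\eta)-q_e(1/2)\ge0 .
\]
Fix $\delta\ge0$. Call a rectangle \emph{light} if at most a fraction $\eta$ of its pairs have $w_e>\delta$. We claim that
\begin{equation}\label{eq:contract}
R\text{ light},\quad s\ge b(R),\quad x_s(R)\le2\eps\qquad\Longrightarrow\qquad x_{s+\delta}(R)\le\eps/2 .
\end{equation}
Consider the maximal rectangles $Q\subset R$ with $x_s(Q)>1/4$. They are disjoint and differ from $R$. They contain every pair $e\in R$ with $x_s(e)>1/2$, and by Markov's inequality they cover at most a fraction $8\eps$ of $R$. By maximality and \eqref{eq:jump}, each of them has $x_s(Q)\le1/4+\eps$. By \eqref{eq:osc}, the pairs with $x_s(e)>1/2$ then form at most a fraction $\eps/(1/4-\eps)\le5\eps$ of $Q$. Hence they form at most a fraction $40\eps^2=\eta$ of $R$.

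At most a further fraction $\eta$ of the pairs have $w_e>\delta$. Every remaining pair has $q_e(1/2)\le s$ and $w_e\le\delta$, so $x_{s+\delta}(e)\le\eta$. Altogether $x_{s+\delta}(R)\le3\eta=\eps/2$, as claimed. Taking $s=\theta(R)$, which \eqref{eq:birth} allows, we obtain in particular
\begin{equation}\label{eq:half}
x_{\theta(R)+\delta}(R)\le\eps/2\qquad\text{for every light }R.
\end{equation}

\smallskip\noindent\emph{Part 3: The variation of $\theta$.}
We deduce two facts.
\begin{enumerate}[label=(\roman*)]
\item If $R$ and its child $R'$ are both light, then $|\theta(R)-\theta(R')|\le\delta$.
\item Let $Q_1,\dotsc,Q_k$ be disjoint light rectangles inside a light rectangle $R$. Suppose that $\theta(Q_i)>\theta(R)+\delta$ for all $i$, or that $\theta(Q_i)<\theta(R)-\delta$ for all $i$. Then the $Q_i$ cover a fraction $f\le1-\eps/2$ of $R$.
\end{enumerate}
For (i), let $s=\min(\theta(R),\theta(R'))$. By \eqref{eq:birth} and \eqref{eq:jump}, both rectangles satisfy the hypotheses of \eqref{eq:contract}. So both values of $\theta$ lie in $[s,s+\delta]$.

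In the first case of (ii), let $t=\theta(R)+\delta$. Then $x_t(Q_i)>\eps$ for all $i$, while $x_t(R)\le\eps/2$ by \eqref{eq:half}. Thus $f\le1/2$. In the second case, let $t=\max_i\theta(Q_i)+\delta<\theta(R)$. Now $x_t(Q_i)\le\eps/2$ for all $i$ by \eqref{eq:half}, and so $\eps<x_t(R)\le\eps/2+(1-f)$.

\smallskip\noindent\emph{Part 4: A good-$\lambda$ inequality.}
For a sign $\sigma\in\{+1,-1\}$ and a pair $e\in R_0$, define
\[
\psi(R)=\sigma\big(\theta(R)-\theta(R_0)\big),\qquad Z^\sigma_e=\max_{R\ni e}\psi(R)\ge0 .
\]
Write $\#$ for the number of pairs of $R_0$ with a given property. We show that, for all $\lambda,\delta\ge0$,
\begin{equation}\label{eq:goodlambda}
\#\{Z^\sigma>\lambda+2\delta\}\le(1-\eps/2)\,\#\{Z^\sigma>\lambda\}+\eta^{-1}\#\{w>\delta\}.
\end{equation}
Call a pair \emph{good} if all rectangles containing it are light. The maximal rectangles that are not light are disjoint, and in each of them more than a fraction $\eta$ of the pairs have $w_e>\delta$. So the last term of \eqref{eq:goodlambda} bounds the number of pairs that are not good.

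The set $\{Z^\sigma>\lambda\}$ is the disjoint union of the maximal rectangles $R$ with $\psi(R)>\lambda$. None of these is $R_0$. Consider one that contains a good pair. Then $R$ and its parent are light, and (i) gives $\psi(R)\le\lambda+\delta$.

A good pair $e\in R$ with $Z_e^\sigma>\lambda+2\delta$ lies in a light rectangle $Q$ with $\psi(Q)>\lambda+2\delta\ge\psi(R)+\delta$. We have $Q\subset R$, since the proper ancestors of $R$ have $\psi\le\lambda$. Applying (ii) to the maximal such $Q$ shows that there are at most $(1-\eps/2)|R|$ such pairs. Summing over $R$ proves \eqref{eq:goodlambda}.

\smallskip\noindent\emph{Part 5: Integration.}
Let $\gamma=\eps/(4p)$. Put $\delta=\gamma\lambda/2$ in \eqref{eq:goodlambda} and integrate against $p\lambda^{p-1}d\lambda$. With all sums taken over $R_0$, this gives
\[
(1+\gamma)^{-p}\sum(Z^\sigma_e)^p\le(1-\eps/2)\sum(Z^\sigma_e)^p+\eta^{-1}(2/\gamma)^p\sum w_e^p .
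\]
The sums are finite and $(1+\gamma)^{-p}\ge1-p\gamma=1-\eps/4$. Hence
\begin{equation}\label{eq:Z}
\sum(Z_e^\sigma)^p\le\frac4{\eps\eta}\Big(\frac{8p}\eps\Big)^p\sum w_e^p .
\end{equation}
It remains to compare widths with costs. Put $c_e=(\eta^{-1}\EE|H_e-\Delta_e|^p)^{1/p}$. If $q_e(1/2)\le q\le q_e(\eta)$, then $\PP(H_e\le q)$ and $\PP(H_e\ge q)$ are both at least $\eta$. On one of these two events $|H_e-\Delta_e|\ge|q-\Delta_e|$, so $|q-\Delta_e|\le c_e$. This applies to both endpoints and to $q=\theta(\{e\})=q_e(\eps)$. Consequently
\[
w_e\le2c_e\qquad\text{and}\qquad|\theta(R_0)-\Delta_e|\le Z_e^{+1}+Z_e^{-1}+c_e .
\]
By \eqref{eq:Z} and Minkowski's inequality, \eqref{eq:local} holds with $C_0=\eta^{-1}\big(1+128\,\eps^{-2}\eta^{-1}\big)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Since $U$ is an ultrametric, the array $g$ of Step~3 satisfies $g_{uw}\ge\min(g_{uv},g_{vw})$. Also $0\le g_{uv}\le\min(r_u,r_v)$. The gluing relation is therefore transitive and produces a rooted tree, in which the ends of the segments have distances $T^o$.

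Let $M$, $a$ and $o$ be as in Lemma~\ref{lem:landmark}. By that lemma, Lemma~\ref{lem:LP} and Theorem~\ref{thm:round},
\[
\norm{U-\Delta^o}_p\le2C_0p\,\big(3\norm{D-M}_p+a\big).
\]
Now $T^o_{uv}$ is the point of the interval $I_{uv}=[\,|r_u-r_v|,\ r_u+r_v]$ nearest to $r_u+r_v+U_{uv}$, while $D_{uv}=r_u+r_v+\Delta^o_{uv}$. The triangle inequality for $M$ shows that $D_{uv}$ is within distance $E^o_{uv}$ of $I_{uv}$. As projection onto an interval is $1$-Lipschitz, we have $|T^o_{uv}-D_{uv}|\le|U_{uv}-\Delta^o_{uv}|+E^o_{uv}$. Thus
\[
\norm{D-T}_p\le(6C_0p+3)\norm{D-M}_p+2C_0p\,a .
\]
Taking the infimum over $M$ proves \eqref{eq:main_tree} and \eqref{eq:main_mixed}. The stopping rule of Step~4 then gives \eqref{eq:main_hyp}.

To bound the number of draws, rescale so that $\kappa=1$. A direct calculation gives
\[
\hat\yy_u\circ\hat\yy_v=\frac{(z_u-z_v)^2+h_u^2+h_v^2}{2h_uh_v},
\]
and in particular $\hat\yy_u\in\cH_2$. For $u\ne v$, the difference $z_u-z_v$ is a centered Gaussian of variance $2e^{-2g_{uv}}-h_u^2-h_v^2$. Moreover $e^{-2g_{uv}}/(h_uh_v)=e^{T_{uv}}$. Hence
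\[
\cosh\dist^1(\hat\yy_u,\hat\yy_v)=e^{T_{uv}}\,(1-\mu+\mu G^2)
\]
for some $\mu\in[0,1]$ and a standard Gaussian $G$, both depending on the pair. Since $0\le s-\log\cosh s\le\log2$ for $s\ge0$, it follows that
\[
|\dist^1(\hat\yy_u,\hat\yy_v)-T_{uv}|\le\log2+|\log G^2| .
\]
We have $\PP(|\log G^2|>s)\le e^{-s/2}+e^{-s}\le2e^{-s/2}$, so $\EE|\log G^2|^p\le2^{p+1}\Gamma(p+1)\le(4p)^p$. Therefore $\EE\Vert T-\dist^1(\hat Y)\Vert_p^p\le(5p)^p$ for a single draw. By Markov's inequality, each draw is accepted with probability at least $1/2$. The running time is verified in Section~\ref{sec:impl}.
\end{proof}

\begin{cor}[Ultrametric fitting]
Solving \eqref{eq:LP} for $\Delta=D$ and applying Step~2 gives a $2C_0p$-approximation to the ultrametric closest to $D$ in $\ell_p$.
\end{cor}

\begin{proof}
Combine Lemma~\ref{lem:LP} with Theorem~\ref{thm:round}. The entries of the output are entries of $D$, so they are nonnegative.
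\end{proof}

\begin{cor}[Comparison of optima]\label{cor:compare}
For every $d\in\{2,3,\dotsc,\infty\}$,
\[
\OPT_p^{\tree}-Cp^2\kappa^{-1/2}\le\OPT_p^{d,\kappa}\le\OPT_p^{\tree}+10p\kappa^{-1/2}.
\]
\end{cor}

\begin{proof}
Applying \eqref{eq:main_mixed} to the input $\dist^\kappa(Y)$ shows that every hyperbolic distance matrix is within $Cp^2\kappa^{-1/2}$ of a tree metric. Conversely, the analysis of Step~4 applies to every rooted tree.
\end{proof}

\begin{rem}
An additive term of order $\kappa^{-1/2}$ is unavoidable when points in a fixed $\cH_d$ compete with $\OPT_p^{\infty,\kappa}$. Take $d+2$ objects at mutual distance $\kappa^{-1/2}$. They embed exactly into $\cH_{d+1}$, and their matrix of Lorentz products is nonsingular. In $\cH_d$ all such matrices are singular. By continuity of the determinant and by scaling, $\OPT_p^{d,\kappa}=c\,\kappa^{-1/2}$ for some $c=c(d,p)>0$. We do not know whether the additive term can be removed when the comparison is with $\OPT_p^{d,\kappa}$ itself.
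\end{rem}

\subsection{Implementation}\label{sec:impl}
We add some comments on the cost of the method and on its parameters.
\begin{description}
\item[Running time.] There are fewer than $n^2$ levels. Each of the $n$ linear programs therefore has $\cO(n^4)$ variables and $\cO(n^5)$ constraints. If $p$ is not an integer, the objective coefficients can be replaced by rationals within a factor of two, which only affects $C$. Every value of $\theta$ is a level, so Steps 2 and 3 take polynomial time as well.
\item[Precision.] One draw in Step~4 takes $\cO(n^2)$ operations in real arithmetic, counting elementary functions and Gaussian samples. The coordinates can be exponentially large in $\sqrt\kappa\max_{u,v}D_{uv}$, as is usual for hyperbolic embeddings \cite{sala}.
\item[Choice of curvature.] The tree $T$ does not depend on $\kappa$. It satisfies \eqref{eq:main_mixed} for all curvatures at once, and only the Gaussian placement has to be repeated when $\kappa$ changes.
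\item[Size of the factor.] Our constant $C_0$ is very large, and we have not tried to optimize it. We also do not know whether the factor $\cO(p)$ can be made independent of $p$.
\end{description}

\section{Hardness Results}\label{sec:hard}
Tree fitting is known to be APX-hard for $p=1$ \cite{cdkpt}. We give a proof for $p=2$ and transfer it to hyperbolic space. The result includes unrestricted dimension, where the Euclidean problem is convex.

\begin{thm}[No Approximation Scheme]\label{thm:hard}
There is a constant $\alpha>1$ such that, for all fixed $\kappa>0$, $K\ge0$ and $d\in\{2,3,\dotsc,\infty\}$, it is NP-hard to compute a number between $\OPT_2^{d,\kappa}$ and $\alpha\,\OPT_2^{d,\kappa}+K\kappa^{-1/2}$. It is also NP-hard to approximate $\OPT_2^{\tree}$ within the factor $\alpha$.
\end{thm}

\begin{proof}
We use the following theorem of Petrank \cite{petrank}. There are constants $B$ and $c_0>0$ such that, for instances of three-dimensional matching in which each element lies in between $1$ and $B$ triples, it is NP-hard to distinguish two cases. In the \emph{yes} case a perfect matching exists. In the \emph{no} case every matching misses at least a fraction $c_0$ of the elements.

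\smallskip\noindent\emph{Part 1: Clique partitions.}
We apply the usual local replacement \cite{garey}. Start with one vertex per element. For each triple and each of its three elements, add a triangle of new vertices and join two of them to the element. For each triple, join the three remaining new vertices to one another. The resulting graph $\mathcal G$ has degrees bounded by a constant $\beta$ and has no clique of size four. Its number $N$ of vertices is proportional to the number of elements, and it has at least $3N/2$ edges.

Let $k^*$ be the largest number of edges inside the parts of a partition of $\mathcal G$ into cliques. In the yes case there is a partition into triangles, using four triangles for each chosen triple and three for each other triple.

Now consider any clique partition, and let $j$ be the number of vertices outside its triangles. It has at most $N-j/2$ edges inside its parts. If all nine new vertices of a triple lie in its triangles, then those triangles use either all three elements of the triple or none. The triples of the first kind form a matching that misses at most $3j$ elements. In the no case, therefore, $k^*\le(1-c)N$ for a constant $c>0$.

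\smallskip\noindent\emph{Part 2: Trees.}
Let $V$ consist of the vertices of $\mathcal G$ and $N^2$ further objects. Put $s_{uv}=1$ on the edges of $\mathcal G$, put $s_{uv}=-\beta$ on pairs at distance two in $\mathcal G$, and put $s_{uv}=0$ otherwise. Let $D_{uv}=2-s_{uv}$ for $u\ne v$. Sums over pairs are taken over unordered pairs. Write $S=\sum s_{uv}^2$, so that $S-N=\Theta(N)$, and $F(T)=\sum(D_{uv}-T_{uv})^2$.

In the yes case, the tree metric that equals $1$ within the triangles and $2$ elsewhere has $F=S-N$. We claim that every tree metric satisfies
\begin{equation}\label{eq:lower}
F(T)\ge S-k^*-\cO(\sqrt N).
\end{equation}
We may assume $F(T)\le S$. Then one of the further objects, say $o$, satisfies $\sum_{u\in\mathcal G}(T_{ou}-2)^2\le S/N^2$. From here on, consider only pairs of vertices of $\mathcal G$, and put $f_{uv}=T_{ou}+T_{ov}-T_{uv}-2$. We have
\[
f_{uv}-s_{uv}=(D_{uv}-T_{uv})+(T_{ou}-2)+(T_{ov}-2).
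\]
The last two terms together have squared sum at most $2S/N=\cO(1)$. Hence $\sum(f_{uv}-s_{uv})^2\le F(T)+\cO(\sqrt N)$. On the other hand,
\begin{equation}\label{eq:layer}
\sum(f_{uv}-s_{uv})^2=S-2\int_0^\infty\sum_{f_{uv}>t}(s_{uv}-t)\,dt-2\int_{-\infty}^0\sum_{f_{uv}\le t}(t-s_{uv})\,dt .
\end{equation}
Since $-f$ is an ultrametric, the pairs with $f_{uv}>t$ are exactly the pairs inside the classes of a partition.

Let $t>0$. If a class contains two vertices at distance two, move one of them to a class of its own. The terms removed from the first integrand sum to at most $\beta-\beta=0$, so the integrand does not decrease. When no such move is left, each class induces a disjoint union of cliques. The first integrand is therefore at most $(1-t)_+k^*$, and twice its integral is at most $k^*$.

Let $t<0$, and suppose that $j$ vertices lie outside a largest class. At least $jN/2$ pairs are separated, and at most $j\beta^2$ of them are at distance two. So the second integrand is at most $j(\beta^3-|t|N/2)\le N(\beta^3-|t|N/2)_+$. Its integral is at most $\beta^6$. Inserting both bounds into \eqref{eq:layer} proves \eqref{eq:lower}.

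For large $N$, the least value of $F$ is thus at most $S-N$ in the yes case and at least $S-N+cN/2$ in the no case. The corresponding thresholds for $\OPT_2^{\tree}$ have ratio at least $\alpha^2$, for a constant $\alpha>1$. This proves the statement for trees.

\smallskip\noindent\emph{Part 3: Hyperbolic space.}
Multiply $D$ by $n=|V|$. Both thresholds are then of order $\sqrt N$, and their ratio is unchanged. By Corollary~\ref{cor:compare}, $\OPT_2^{d,\kappa}$ differs from $\OPT_2^{\tree}$ by $\cO(\kappa^{-1/2})$, independently of $N$. For large $N$, any number between $\OPT_2^{d,\kappa}$ and $\alpha\,\OPT_2^{d,\kappa}+K\kappa^{-1/2}$ therefore distinguishes the two cases.
\end{proof}

\end{document}
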